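# Automata with timers and observable timeouts: untimed semantics and decidable inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study automata with any number of timers that may be nondeterministic and may take hidden transitions. Only the occurrence of a timeout has to be observable. For integer timer values and finite timed words, we show that the behavior of such an automaton is captured exactly by a regular language with four extra letters, from which an equivalent automaton can be rebuilt. This gives a characterization of the timed automata that can be expressed with timers. It also shows that inclusion of an arbitrary timed automaton in an automaton with timers is decidable. With constants in binary, inclusion and timed equivalence are EXPSPACE-complete, and hardness holds already for deterministic Mealy machines with two timers. With a single timer whose timeout is unobservable, inclusion is undecidable.

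## 1. Introduction

Model learning and model-based testing both rest on comparing behaviors. A teacher has to decide whether a hypothesis is correct, and a tester needs finitely many experiments that expose every faulty implementation of a given size. For finite automata both tasks are well understood.

For timed automata they are impossible in general. Language inclusion is undecidable with two clocks [4], and it stays undecidable when all guards are closed [5]. With one clock it is decidable over finite words [6], but it is not primitive recursive, and hidden transitions make it undecidable again [7,8]. Other positive results restrict the automata so that they can be determinized [9,10], or bound the length of the time domain [11].

Vaandrager, Ebrahimi and Bloem [1] asked whether timers are a better basis for learning than clocks. Their deterministic Mealy machines have one timer, and its timeouts are observable. Such a machine has an untimed semantics, and translations to and from ordinary Mealy machines reduce learning to the untimed case. They expected that no simple reduction of this kind exists for several timers.

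Bruyère et al. proved that reachability with several timers is PSPACE-complete [2] and gave a learning algorithm [3]. That algorithm compares machines by a *symbolic* equivalence, which records the transition that caused each timeout. Its queries are realized by experiments under the assumption that races can be avoided. An observer, however, sees only that some timer has expired. When two timers expire together, even a deterministic machine makes an invisible choice. Further invisible choices arise when a specification is loose or when inputs are hidden. To our knowledge, it was not known whether timed equivalence is decidable for Mealy machines with several timers.

In this paper we give an untimed semantics for automata with any number of timers, with nondeterminism, races and hidden transitions. We assume that timer values are positive integers, that timed words are finite, and that each timeout produces a visible event. Given bounds on the number of timers and their values, we associate with each automaton a regular language of *codes*. This language depends only on the timed behavior, and it determines that behavior. From this we derive:

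- a characterization of the languages of timed automata that can be accepted with timers;
- an exponential-space algorithm for inclusion of a timed automaton in an automaton with timers;
- computable complete test suites for automata of bounded size, a reduction of learning to the learning of finite automata, and synthesis of Mealy machines with a given number of timers and bounded values.

These are decidability results, and we do not claim an efficient learner. In fact we prove that, with constants in binary, timed equivalence is EXPSPACE-hard for deterministic Mealy machines with two timers. We also prove that observability of timeouts cannot be dropped.

The proof replaces each timed word by one that meets as few deadlines as possible. Moving the events of a counterexample to special times is the idea of digitization [12], and exploiting a bounded rate of events goes back to Wilke [13]. Here only the timeouts have a bounded rate, and the special times do not form a grid. Krishna et al. [14] use the monotonicity of one-sided constraints to translate a class of alternating automata into timed automata. We also rely on monotonicity, but no such translation is available to us: the complement of a language with two timers need not be accepted by any timed automaton.

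## 2. Automata with timers

Fix a finite alphabet $\Sigma$ with a subset $\Sigma_{to}$ of *timeout letters*. A *timed word* is a finite sequence $(a_1,t_1)\cdots(a_m,t_m)$ with $a_j\in\Sigma$ and $0\le t_1\le\dots\le t_m$. Times are absolute, and $\mathbb N$ contains $0$.

**Definition 1.** A *timer automaton* $\mathcal B$ consists of a finite set $X$ of timers, a finite set of states, an initial state, sets of *accepting* and of *urgent* states, and finitely many transitions $(q,a,x,u,q')$, where

- $a\in\Sigma\cup\{\epsilon\}$ is the label, and the transition is *hidden* if $a=\epsilon$;
- $x\in X\cup\{\bot\}$ is the timer that expires, with $x\neq\bot$ iff $a\in\Sigma_{to}$;
- $u:X\rightharpoonup\mathbb N^{>0}\cup\{\infty\}$ is an *update*, which is defined on $x$ if $x\ne\bot$.

The transition *starts* timer $y$ with value $c$ if $u(y)=c<\infty$, and *stops* it if $u(y)=\infty$.

*Timed semantics.* Initially no timer is running. A *run* is a finite path from the initial state together with times $0=t_0\le t_1\le t_2\le\cdots$, where $t_j$ is the time of step $j$, such that:

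- **(R1)** If step $j$ leaves an urgent state, then $t_j=t_{j-1}$.
- **(R2)** If the last step $i<j$ that updates timer $y$ starts it with value $c$, then $t_j\le t_i+c$.
- **(R3)** If $y$ expires in step $j$, then such a step $i$ exists and $t_j=t_i+c$.

The word of a run consists of its visible labels and their times. The language $L(\mathcal B)$ is the set of words of runs that end in an accepting state. Two automata are *timed equivalent* if they have the same language. Note that a word does not show which timer expired or when it was started.

A *Mealy machine with timers* is a timer automaton whose letters are pairs $(i,o)$ of an input and an output, and whose timeout letters are pairs $(\mathsf{timeout},o)$. It has no hidden transitions and no urgent states, and all its states accept. It is deterministic: each state determines the set of running timers, and has exactly one transition for each input and each running timer. As in [2,3], a transition starts at most one timer, and a timeout can restart only the timer that expired. With one timer this is the model of [1].

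**Example 1.** Let input $a$ start $x$ with value 2, and let input $b$ start $y$ with value 1. Suppose that each timeout stops the other timer, and that the two timeouts have the same output but different target states. If $b$ comes exactly one time unit after $a$, an observer sees a single timeout and cannot tell which state was entered.

*Timed automata.* By a timed automaton we mean a nondeterministic automaton as in [4], over finite words, with hidden transitions allowed. Guards are conjunctions of comparisons of a clock with a constant in $\mathbb N$.

A timer automaton with $r$ timers is also a timed automaton with $r+1$ clocks and the same runs. One clock checks (R1). The others measure the time since each timer was started, and the state records which timers run and with which values they were started. The number of states grows by at most an exponential factor, and by a polynomial factor if $r$ is fixed.

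*Two invariants.* A timed word is *$k$-sparse* if it has no timeout letter before time 1, and any $k+1$ of its timeout letters span at least one time unit. A language is $k$-sparse if all its words are. Two expirations of the same timer are at least one unit apart, so the language of an automaton with at most $k$ timers is $k$-sparse.

The second invariant depends on an integer $\Delta\ge1$. For $s\ge0$ put
$$s^\circ=s-\min(\Delta,\lfloor s\rfloor).$$

**Definition 2.** A *compression* is a nondecreasing map $\rho:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$ with $\rho(0)=0$ and $\rho(t+1)\le\rho(t)+1$ for all $t$. It *respects* a timed word $v$ if $\rho(s)-\rho(s^\circ)=s-s^\circ$ for each time $s$ of a timeout letter of $v$. We write $w\sqsubseteq v$ if $w$ is obtained by applying such a $\rho$ to the times of $v$. A language is *$\Delta$-closed* if it is downward closed under $\sqsubseteq$.

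A compression cannot lengthen any of the unit intervals between $s^\circ$ and $s$. So if it respects $v$, then for each timeout time $s$ of $v$,
$$\rho(s)-\rho(s-c)=c\qquad\text{for all integers }0\le c\le\min(\Delta,s).\tag{1}$$
In particular, a $\Delta$-closed language is $\Delta'$-closed for every $\Delta'\ge\Delta$.

**Lemma 1.** *Let $\mathcal B$ be a timer automaton with values at most $\Delta$. Applying a compression that respects $v$ to the times of a run on $v$ gives a run. Hence $L(\mathcal B)$ is $\Delta$-closed.*

**Proof.** Equal times stay equal and $\rho(0)=0$, which gives (R1). From $t_j\le t_i+c$ we get $\rho(t_j)\le\rho(t_i)+c$, which gives (R2). In (R3), $t_j$ is a timeout time of $v$ and $c\le\min(\Delta,t_j)$, so (1) applies. □

## 3. An untimed semantics

In this section we fix $k,\Delta\ge1$ and put $N=1+2k(2\Delta+1)$. A timed automaton is *admissible* if it has at most $k$ clocks, its constants are at most $\Delta$, and its language is $k$-sparse. Every timer automaton with fewer than $k$ timers and values at most $\Delta$ is admissible.

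### 3.1. Codes

We describe time by a queue that delivers each token one time unit after it was sent. Time either advances to the next delivery or stops just short of it.

**Definition 3.** Let $\Gamma$ consist of $\Sigma$ and the four *control letters* $\mathsf{wait},\mathsf{wait}^+,\mathsf{recv},\mathsf{recv}^+$. A word over $\Gamma$ splits into *blocks* $0,\dots,n$, where each control letter opens a new block. The word operates a FIFO queue. Block 0 appends a token. The letters $\mathsf{recv}$ and $\mathsf{recv}^+$ remove the oldest token, and a letter marked $+$ then appends one. The word is a *code* if the queue holds between 1 and $N$ tokens after every control letter.

For $j\ge1$, let $b(j)<j$ be the block that appended the oldest token present at the end of block $j-1$. The *points* $z_0,\dots,z_n$ of a code $\gamma$ are defined by $z_0=0$ and, with $e_j=z_{b(j)}+1$, by the following rules.

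- If block $j$ opens with $\mathsf{recv}$ or $\mathsf{recv}^+$, then $z_j=e_j$.
- Otherwise $z_j$ is the midpoint between $e_j$ and the largest number below $e_j$ of the form $z_i+c$ with $i<j$ and $c\in\mathbb N$.

The timed word $[\![\gamma]\!]$ consists of the $\Sigma$-letters of $\gamma$, where those of block $j$ occur at time $z_j$. The code is *anchored* if $s^\circ$ is a point for each timeout time $s$ of $[\![\gamma]\!]$.

**Example 2.** The code $\mathsf{wait}^+\,a\ \mathsf{wait}\ b\ \mathsf{recv}^+\,\mathsf{wait}\ c\ \mathsf{recv}\ d$ has points $0,\frac12,\frac34,1,\frac54,\frac32$. Its timed word is $(a,\frac12)(b,\frac34)(c,\frac54)(d,\frac32)$.

The next lemma says that a point meets an integer deadline only if the queue forces it to.

**Lemma 2.** *For $j\ge1$ we have $z_{j-1}<z_j\le e_j\le z_{j-1}+1$. Moreover, for all $i$ and all integers $c\ge1$,*
$$z_j\le z_i+c\iff z_{b(j)}\le z_i+c-1.\tag{2}$$

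**Proof.** We show $z_{j-1}<z_j\le e_j$ by induction on $j$. By the definition of $z_j$ it suffices to show $z_{j-1}<e_j$. This is clear for $j=1$. If block $j-1$ waits, then $z_{j-1}<e_{j-1}=e_j$. If it receives, then $b(j-1)<b(j)$, so $z_{j-1}=e_{j-1}<e_j$. The bound $e_j\le z_{j-1}+1$ follows from $b(j)<j$.

The right side of (2) says $e_j\le z_i+c$. For $i\ge j$ both sides hold. For $i<j$, the definition of $z_j$ leaves no number $z_i+c$ in $[z_j,e_j)$. □

**Lemma 3.** *Let $f$ be a nondecreasing real function on the points of a code, with $f(0)=0$ and $f(z_j)\le f(z_{b(j)})+1$ for all $j\ge1$. Then $f$ extends to a compression.*

**Proof.** We claim that $z_j\le z_i+c$ implies $f(z_j)\le f(z_i)+c$ for all $c\in\mathbb N$. If $c=0$ or $j=0$, this holds by monotonicity. Otherwise $z_{b(j)}\le z_i+c-1$ by (2), and induction on $c$ gives $f(z_j)\le f(z_{b(j)})+1\le f(z_i)+c$.

Now use the usual extension by a minimum:
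$$\rho(t)=\min\{f(z_i)+c\mid 0\le i\le n,\ c\in\mathbb N,\ z_i+c\ge t\}.$$
This map is nondecreasing and satisfies $\rho(t+1)\le\rho(t)+1$. By the claim it agrees with $f$ on the points. □

A run may have arbitrarily many steps per time unit. Nevertheless $N$ tokens suffice to reproduce it.

**Lemma 4.** *Consider an accepting run of an admissible automaton, with word $w$. There is an anchored code $\gamma$ with $w\sqsubseteq[\![\gamma]\!]$ such that the same path is a run on $[\![\gamma]\!]$ with all steps at points of $\gamma$.*

**Proof.** Regard time 0 as a reset of all clocks. Let $S$ contain the timeout times of $w$ and, for each clock and each interval $[m,m+1)$ with $m\in\mathbb N$, the time of the last reset of that clock in that interval, if there is one. Each such interval contains at most $2k$ elements of $S$. Put
$$P=\mathbb N\cup\{s+c\ge0\mid s\in S,\ c\in\mathbb Z,\ -\Delta\le c<\Delta\}.$$
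Let $T$ consist of 0 and the times of all steps, choose an integer $E>\max T+\Delta$, and let
$$Z=(T\cup P\cup(P+1))\cap[0,E].$$

The word $\gamma$ has one block for each $t\in Z$, in increasing order, containing the letters of $w$ at time $t$. For $t>0$ the block receives iff $t-1\in P$, and its control letter is marked $+$ iff $t\in P$.

After block $t$, the queue holds the tokens appended at the times in $P\cap(t-1,t]$. One of these times is an integer. The others come from distinct elements of $S\cap(t-\Delta,t+\Delta]$. So there are between 1 and $N$ tokens, and $\gamma$ is a code.

Let $h$ map each $t\in Z$ to the point of its block. By Lemma 2, $h$ is strictly increasing. The token appended at $t$ is removed at $t+1$, so
$$h(t+1)=h(t)+1\qquad\text{for }t\in P\text{ with }t+1\le E.\tag{3}$$
Thus $h$ fixes the integers in $Z$ and preserves integer parts.

*The path remains a run.* Suppose that a step at time $t$ compares a clock, last reset at time $u$, with $c\le\Delta$. We show that $t-u-c$ and $h(t)-h(u)-c$ have the same sign.

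- If $c=0$, this holds because $h$ is strictly increasing.
- If $c\ge1$ and $\lfloor u\rfloor=\lfloor t\rfloor$, both numbers are negative.
- Otherwise $u\in S$. Then $h(u+c)=h(u)+c$ by (3), and strict monotonicity applies again.

*The code is anchored.* Let $s$ be a timeout time of $w$. By (3), $h(s)-h(s^\circ)=s-s^\circ$. Since $\lfloor h(s)\rfloor=\lfloor s\rfloor$, we get $h(s)^\circ=h(s^\circ)$, which is a point.

*Finally, $w\sqsubseteq[\![\gamma]\!]$.* The oldest token present before a block $t>0$ was appended at a time $p\ge t-1$. So $f=h^{-1}$ satisfies the hypothesis of Lemma 3. Its extension maps $[\![\gamma]\!]$ to $w$, and respects $[\![\gamma]\!]$ by the previous paragraph. □

### 3.2. From timers to finite automata

On a code, each clock can be followed separately by a finite automaton.

**Lemma 5.** *Fix a block $i$ of a code. A deterministic automaton with $4(\Delta+2)(N+1)$ states, which is started at block $i$ and sees the control letters and the queue length, can determine at each block $j\ge i$ how $z_j-z_i$ compares with each of $0,\dots,\Delta$.*

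**Proof.** Let $m=\lfloor z_j-z_i\rfloor$ and $y=z_i+m+1$, so that $z_j<y\le z_j+1$. A token appended at point $z$ is *due* at $z+1$. The automaton stores:

- the number $\min(m,\Delta+1)$;
- whether $z_j-z_i$ is an integer;
- the number $\ell$ of tokens in the queue that are due no later than $y$;
- a bit $\beta$ that tells whether one of them is due exactly at $y$.

Whenever $z_j-z_i$ is an integer, in particular for $j=i$, we have $y=z_j+1$. Then $\ell$ is the queue length, and $\beta$ holds iff block $j$ appended a token. For the step to block $j+1$ there are three cases.

1. Suppose $\ell=1$, $\beta$ holds and the block receives. Then $z_{j+1}=y$. So $m$ increases by one, the difference is an integer, and $\ell,\beta$ are set as above.
2. Suppose $\ell\ge1$ and case 1 does not apply. Then $z_{j+1}<y$. So $m$ and $\beta$ are unchanged, the difference is not an integer, and $\ell$ decreases by one iff the block receives. A new token is due after $y$.
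3. Suppose $\ell=0$. Then $e_{j+1}>y$, so $y<z_{j+1}<y+1$ by Lemma 2. Thus $m$ increases by one and the difference is not an integer. The old tokens are due by $z_j+1<y+1$, and a new token is due after $y+1$. So $\ell$ becomes the number of old tokens that remain, and $\beta$ is false. □

We call this automaton a *tracker*.

Anchored codes also form a regular set. Give depth 0 to block 0 and to waiting blocks, and give a receiving block $j$ the depth of $b(j)$ plus one. The point of a waiting block is not at integer distance from any earlier point. Hence, for $c\in\mathbb N$, $z_j-c$ is a point iff block $j$ has depth at least $c$. A deterministic automaton can store the depths of the blocks whose tokens are in the queue, capped at $\Delta$, and a tracker for block 0. It recognizes the anchored codes, and its states take $O(N\log(\Delta+1))$ bits.

**Definition 4.** Let $\mathcal A$ be a timed automaton with constants at most $\Delta$. Then $\mathsf{Code}(\mathcal A)$ is the set of anchored codes $\gamma$ such that $\mathcal A$ has an accepting run on $[\![\gamma]\!]$ with all steps at points of $\gamma$.

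This set is effectively regular. A nondeterministic finite automaton $\mathsf{Fin}(\mathcal A)$ stores a state of $\mathcal A$, the queue length, whether the current block appended a token, and one tracker per clock. Control letters advance the trackers. Between control letters it simulates visible and hidden transitions of $\mathcal A$, evaluates guards on the trackers, and restarts a tracker at each reset. Then $\mathsf{Code}(\mathcal A)$ is the set of anchored codes accepted by $\mathsf{Fin}(\mathcal A)$. If $\mathcal A$ has $p$ states and $r$ clocks, the number of states of $\mathsf{Fin}(\mathcal A)$ is at most
$$2Np\,\big(4(\Delta+2)(N+1)\big)^r.\tag{4}$$

Definition 4 confines hidden steps to the points of the code. For timer automata this loses nothing, although a chain of hidden steps can carry timing information over an unbounded period.

**Lemma 6.** *If $\mathcal B$ is a timer automaton with values at most $\Delta$, then $\mathsf{Code}(\mathcal B)$ is the set of all anchored codes $\gamma$ with $[\![\gamma]\!]\in L(\mathcal B)$.*

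**Proof.** Let $\gamma$ be anchored, and let $Y=\{z_i+c\mid 0\le i\le n,\ c\in\mathbb N\}$. Write $\mathit{up}(t)$ for the least element of $Y$ that is at least $t$, and $\mathit{down}(t)$ for the greatest point that is at most $t$. Both maps are nondecreasing, and $\mathit{up}(t+1)\le\mathit{up}(t)+1$.

We claim that $\mathit{down}(y+1)\le\mathit{down}(y)+1$ for $y\in Y$. Let $z_j=\mathit{down}(y+1)$. The case $j=0$ is trivial. Otherwise $z_{b(j)}\le y$ by (2), so $z_j\le z_{b(j)}+1\le\mathit{down}(y)+1$.

Thus $\rho=\mathit{down}\circ\mathit{up}$ is a compression. It fixes all points, so it respects $[\![\gamma]\!]$ and leaves this word unchanged. By Lemma 1 it turns any accepting run on $[\![\gamma]\!]$ into one with all steps at points. □

### 3.3. From finite automata back to timers

Let $D$ be a regular set of codes. We construct a timer automaton $\mathsf{Timer}(D)$ that guesses a word of $D$ letter by letter. Letters of $\Sigma$ are visible and control letters are hidden. Urgent states ensure that time passes only immediately before a control letter. There are two kinds of timers.

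- There are $N$ *queue timers*, used cyclically. Appending a token starts one with value 1, and removing the token stops it. No transition lets a queue timer expire, so these timers only impose deadlines.
- There are $k(\Delta+1)$ *exact timers*. In any block $i$, a hidden step may start a free exact timer with a value $c$, where either $c=\Delta$, or $1\le c<\Delta$ and $z_i<1$. A timeout letter in block $j$ must be taken as the expiration of such a timer with $z_j-z_i=c$. This frees the timer.

The conditions on the points are checked by trackers in the finite control. They imply $z_i=z_j^\circ$.

**Lemma 7.** *Every word $w$ of $\mathsf{Timer}(D)$ satisfies $w\sqsubseteq[\![\gamma]\!]$ for some $\gamma\in D$. Conversely, if $\gamma\in D$ is anchored, $[\![\gamma]\!]$ is $k$-sparse and $w\sqsubseteq[\![\gamma]\!]$, then $\mathsf{Timer}(D)$ accepts $w$.*

**Proof.** Consider an accepting run that guesses $\gamma$, and let $f(z_j)$ be the time at which it executes block $j$. The queue timers give $f(z_j)\le f(z_{b(j)})+1$, so $f$ extends to a compression by Lemma 3. The exact timers ensure that this compression respects $[\![\gamma]\!]$.

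Conversely, let $\rho$ witness $w\sqsubseteq[\![\gamma]\!]$, and execute block $j$ at time $\rho(z_j)$. Since $z_j\le z_{b(j)}+1$, no queue timer is overrun. For each timeout letter, at point $s$ say, start an exact timer with value $s-s^\circ\ge1$ in the block of $s^\circ$. It expires at time $\rho(s)$. The exact timers in use at a point $z$ belong to timeout letters in $[z,z+\Delta]$, and there are at most $k(\Delta+1)$ of these. □

We can now state the main result. The operations $\mathsf{Code}$ and $\mathsf{Timer}$ take over the role that the two translations of [1] play for one timer.

**Theorem 1.** *Let $\mathcal A$ be an admissible timed automaton, and let $\mathcal B$ be a timer automaton with values at most $\Delta$.*

1. *$L(\mathcal A)\subseteq L(\mathcal B)$ iff $\mathsf{Code}(\mathcal A)\subseteq\mathsf{Code}(\mathcal B)$.*
2. *If $L(\mathcal A)$ is $\Delta$-closed, in particular if $\mathcal A$ is a timer automaton, then $\mathsf{Timer}(\mathsf{Code}(\mathcal A))$ is timed equivalent to $\mathcal A$.*

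**Proof.** By Lemma 4, each $w\in L(\mathcal A)$ satisfies $w\sqsubseteq[\![\gamma]\!]$ for some $\gamma\in\mathsf{Code}(\mathcal A)$. By definition, $[\![\gamma]\!]\in L(\mathcal A)$ for all $\gamma\in\mathsf{Code}(\mathcal A)$.

For part 1, the implication from left to right follows from Lemma 6. For the converse, take $w$ and $\gamma$ as above. Then $[\![\gamma]\!]\in L(\mathcal B)$, and so $w\in L(\mathcal B)$ by Lemma 1.

For part 2, Lemma 7 shows that $\mathsf{Timer}(\mathsf{Code}(\mathcal A))$ accepts exactly the words $w\sqsubseteq[\![\gamma]\!]$ with $\gamma\in\mathsf{Code}(\mathcal A)$. This set contains $L(\mathcal A)$. It is contained in $L(\mathcal A)$ if that language is $\Delta$-closed. □

So, for given $k$ and $\Delta$, the minimal DFA of $\mathsf{Code}(\mathcal B)$ is a canonical form for admissible timer automata. We also see exactly what is given up when clocks are replaced by timers.

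**Theorem 2.** *A set of finite timed words is the language of a timer automaton iff it is the language of a timed automaton, is $k$-sparse for some $k$, and is $\Delta$-closed for some $\Delta$.*

**Proof.** Necessity was shown in Section 2. For sufficiency, increase $k$ and $\Delta$ until the timed automaton is admissible. Both properties persist, and part 2 of Theorem 1 applies. □

## 4. Inclusion, learning and synthesis

**Theorem 3.** *Given a timed automaton or timer automaton $\mathcal A$ and a timer automaton $\mathcal B$, with constants in binary, one can decide $L(\mathcal A)\subseteq L(\mathcal B)$ in exponential space. Polynomial space suffices if the numbers of clocks and timers are fixed and constants are in unary.*

**Proof.** View both as timed automata. Let $k$ bound their numbers of clocks and let $\Delta$ bound their constants.

First test whether $L(\mathcal A)$ is $k$-sparse. This is the emptiness problem for the product of $\mathcal A$ with a one-clock automaton that guesses a violation. It takes space polynomial in the size of the product [4]. If the test fails, then so does the inclusion.

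Otherwise $\mathcal A$ is admissible. By Theorem 1, we have to search for an anchored code that $\mathsf{Fin}(\mathcal A)$ accepts and $\mathsf{Fin}(\mathcal B)$ rejects. Guess it letter by letter, and store a state of $\mathsf{Fin}(\mathcal A)$, the set of reachable states of $\mathsf{Fin}(\mathcal B)$, and a state of the automaton for anchored codes. By (4) this takes exponential space in general, and polynomial space in the restricted case. Savitch's theorem removes the nondeterminism. □

When the inclusion of two timer automata fails, the search yields a counterexample $[\![\gamma]\!]$ with rational times. So a teacher who knows a timer automaton can answer timed equivalence queries. Replacing letters outside $\Sigma_{to}$ by $\epsilon$ gives a timer automaton again, so Theorem 3 also applies after hiding inputs.

By a *membership query* we mean the question whether a given timed word belongs to the unknown language.

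**Corollary 1.**

1. *From $\Sigma$ and bounds on the number of states, the number of timers and the timer values, one can compute a finite set of timed words that separates any two inequivalent timer automata within these bounds. Such an automaton can therefore be learned from membership queries alone.*
2. *Given $k$ and $\Delta$, a timer automaton $\mathcal B$ with fewer than $k$ timers and values at most $\Delta$ can be learned with finitely many membership queries and at most as many timed equivalence queries as the minimal DFA of $\mathsf{Code}(\mathcal B)$ has states.*

**Proof.** For part 1, there are finitely many automata within the bounds. Compute a counterexample for each inequivalent pair.

For part 2, run Angluin's algorithm [15] for $\mathsf{Code}(\mathcal B)$ behind an adaptor, as in [1]. By Lemma 6, each of its membership queries needs at most one timed query. Given a hypothesis, the adaptor submits $\mathsf{Timer}(D)$, where $D$ is the set of codes that the hypothesis accepts. If the teacher agrees, we are done. Otherwise $D\ne\mathsf{Code}(\mathcal B)$ by Theorem 1, and the adaptor finds a counterexample by trying the words over $\Gamma$ in turn. □

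The last search may be expensive. The analogue of part 1 for timed automata is false, since it would make universality decidable.

Lemma 4 keeps the path of a run, and this allows us to synthesize implementations. For specifications given by nondeterministic timed automata, controller synthesis is undecidable even with fixed resources [16].

**Theorem 4.** *Given finite sets of inputs and outputs, a timer automaton $\mathcal B$, and bounds on the number of timers and their values, one can decide whether some Mealy machine $\mathcal M$ with timers within these bounds satisfies $L(\mathcal M)\subseteq L(\mathcal B)$, and construct one if so. The number of states of $\mathcal M$ is not bounded in advance.*

**Proof.** Let $\mathcal U$ be the timer automaton whose states are the sets of running timers, all accepting, and which has every transition that a Mealy machine within the bounds may have. Choose $k$ and $\Delta$ such that $\mathcal U$ and $\mathcal B$ are admissible. Call a path of $\mathcal U$ *bad* if some run along it has a word outside $L(\mathcal B)$. Then $L(\mathcal M)\subseteq L(\mathcal B)$ iff no path of $\mathcal M$ maps to a bad path.

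By Lemmas 1, 4 and 6, a path is bad iff it is a run on the points of an anchored code outside $\mathsf{Code}(\mathcal B)$. A finite automaton can guess that code and check this condition. So we can construct a DFA for the bad paths.

Consider the game on the product of this DFA with $\mathcal U$. The environment picks an input or a running timer, and the machine picks a matching transition. The machine must avoid bad paths. Every suitable $\mathcal M$ gives a winning strategy. Conversely, if the machine wins this finite safety game, then it has a memoryless winning strategy, which is a suitable Mealy machine. □

## 5. Limits

Two of the following proofs use tilings. An instance consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, an initial tile and a set of final tiles. A word $d_1\cdots d_L$ is *legal* if $d_1$ is initial, $d_L$ is final and all pairs $(d_i,d_{i+1})$ are in $H$. It is a *solution of width $W$* if moreover $L>W$ and $(d_i,d_{i+W})\in V$ for all $i\le L-W$.

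For $W$ given in binary, existence of a solution is EXPSPACE-complete. Existence of a solution for some $W$ is undecidable, also when $W$ must be a positive multiple of 3. These are the usual problems of tiling a rectangle [17], read row by row; the width of a halting computation can be padded.

To see that the rows are forced to have length $W$, label each tile with a column type (first, inner, last) and a row type ($1$, $2$, $\ge3$). Let $H$ order the labels as in a rectangle, and let $V$ keep the column type and advance the row type. Then $d_{W+1}$ is the unique tile that opens row 2, and $V$ copies the row length upward.

### 5.1. Two timers and races

**Theorem 5.** *With timer values in binary, timed equivalence is EXPSPACE-complete for timer automata, and already for deterministic Mealy machines with two timers. The same holds for inclusion.*

**Proof.** Membership follows from Theorem 3. From a tiling instance and $W$ we construct machines $\mathcal M$ and $\mathcal M'$ of polynomial size with $L(\mathcal M)\subseteq L(\mathcal M')$, such that equality holds iff there is no solution.

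The inputs are the tiles and a symbol $\#$. Each timeout outputs *tick*. Each input outputs *void*, unless it raises an *alarm*. An alarm stops both timers and leads to a sink in which all inputs are ignored.

The first input starts a timer with value 1, and we measure time from this input. That timer is the *pacer* and the other is the *spare*. At a timeout, the expired timer is restarted with value 1 and becomes the pacer, and the other timer is stopped. The only exception is that a timeout of the pacer in mode Measure leaves the spare running. Round $i$ lasts from the $i$-th tick to the next.

Before the first tick, a second input starts the spare with value 1, and further inputs are ignored. At the first tick $\mathcal M$ enters mode Search. So does $\mathcal M'$ if the pacer expired, but if the spare expired then $\mathcal M'$ enters mode Generate. The modes are as follows. Inputs that are not mentioned are ignored, and timeouts that are not mentioned keep the mode.

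- **Idle** does nothing further.
- **Generate** expects one input per round. A tile that is initial (in round 1) or $H$-related to the previous tile (in later rounds) starts the spare with value 1. The input $\#$ raises the alarm if the previous tile is final. Any other input, a second input in a round, or a timeout of the pacer leads to Idle with the spare stopped.
- **Search** stores the first tile $d$ of a round and starts the spare with value 1. If the spare expires, it moves to Armed, keeping $d$ and a flag that tells whether this was round 1.
- **Armed** starts the spare with value $W$ at the next tile and moves to Measure.
- **Measure** also stores the latest tile $d'$. When the spare expires, it moves to Found if $(d,d')\notin V$, and to Idle otherwise. In Armed and Measure, $\#$ raises the alarm if the flag is set.
- **Found** raises the alarm on $\#$.

A spare started with value 1 can expire only if it was started at the same instant as the pacer. The pacer can then expire instead, with the same visible event. Hence $L(\mathcal M)\subseteq L(\mathcal M')$, and it remains to consider the runs of $\mathcal M'$ through Generate.

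If such a run raises no alarm, it ticks exactly at the positive integers. Then $\mathcal M$ produces the same word by always letting the pacer expire.

The runs that do raise the alarm have two inputs at time 0, a tick followed by a tile $d_i$ at each time $i=1,\dots,L$, a tick at time $L+1$, and then $\#$ at a time $t\in[L+1,L+2]$. Here $d_1\cdots d_L$ is an arbitrary legal word.

On such a word, $\mathcal M$ can raise the alarm only by letting the spare expire at the end of some round $i\ge1$, and it is free to choose $i$. If $i<L$, the next tile sets the spare to expire at time $i+W+1$. If the word has a tick at that time, then the latest tile at that tick is $d_{i+W}$. Thus $\mathcal M$ can raise the alarm in Found iff $(d_i,d_{i+W})\notin V$ for some $i\le L-W$. It can raise the alarm in Armed or Measure, with $i=1$, iff $t\le W+2$.

If there is no solution, every legal word violates $V$ or has $L\le W$. So $\mathcal M$ produces all these timed words. If there is a solution, then the corresponding timed word with $t=L+\frac32$ belongs to $L(\mathcal M')\setminus L(\mathcal M)$. □

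### 5.2. Unobservable timeouts

Suppose that Definition 1 is relaxed so that a timer may expire in a hidden transition. The following result is the counterpart of the undecidability results for one clock with hidden transitions [7,8].

**Theorem 6.** *If timeouts may be hidden, then $L(\mathcal A)\subseteq L(\mathcal B)$ is undecidable for a timed automaton $\mathcal A$ and an automaton $\mathcal B$ with one timer that is started only once.*

**Proof.** Let $\mathcal A$ accept the words $(d_1,t_1)\cdots(d_L,t_L)(\#,t_{L+1})$ in which $d_1\cdots d_L$ is legal and $t_L>t_1+1$. The automaton $\mathcal B$ starts its timer with value 1 in a hidden step after $i\ge1$ tiles. The timer expires in a hidden step after $j$ tiles and before $\#$. Then $\mathcal B$ accepts if $j-i\equiv1\pmod3$, or if $j-i\equiv0\pmod3$ and $(d_i,d_j)\notin V$.

A pair $(i,j)$ is possible iff some $y\in[t_i,t_{i+1}]$ has $y+1\in[t_j,t_{j+1}]$. This implies $i\le j$.

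Given a solution whose width $W$ is a positive multiple of 3, put $t_i=(i-1)/(W-\frac12)$. Every possible pair then has $j-i\in\{W-1,W\}$. So the word is in $L(\mathcal A)\setminus L(\mathcal B)$.

Conversely, take a word in $L(\mathcal A)\setminus L(\mathcal B)$. Some pair $(1,j)$ with $j<L$ is possible. If $(i,j)$ is possible and $j<L$, then $(i+1,j)$ is possible when $t_{i+1}+1\le t_{j+1}$, and $(i,j+1)$ is possible otherwise. We follow these steps until $j=L$.

In each step the difference $j-i$ changes by one. It is never negative and never congruent to 1. So it alternates between $W-1$ and $W$ for some positive multiple $W$ of 3. The last step increases $j$, so the sequence ends in $(L-W,L)$ and visits every pair $(i,i+W)$ with $1\le i\le L-W$. As $\mathcal B$ rejects, $d_1\cdots d_L$ is a solution of width $W$. □

### 5.3. Complementation

Theorem 3 cannot be obtained by determinizing or complementing $\mathcal B$.

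**Proposition 1.** *There is an automaton with two timers such that no timed automaton accepts the complement of its language.*

**Proof.** The letters are $a,a',b,b',\#$, and none is a timeout letter. The automaton $\mathcal B$ starts $x$ and $y$ with value 1 at time 0. It selects a subsequence of its input in $(ab'+a'b)^*$, skips the other letters, and accepts at $\#$. A selected $a$ or $a'$ restarts $x$ with value 1, and a selected $b$ or $b'$ does the same for $y$.

Suppose that a timed automaton $\mathcal C$ with fewer than $m$ clocks accepts the complement. Put $n=2m$, $\eta=1/(2m+2)$ and $\delta=\eta/(10n)$. The word $w$ has rounds $r=1,\dots,n$, followed by $\#$ at time $n$. For each *level* $\ell=1,\dots,m$, round $r$ has $a$ at time $r-1+\ell\eta-r\delta$ and $a'$ at time $r-1+\ell\eta+r\delta$. It has $b$ and $b'$ half a unit later, respectively.

To meet its deadlines, $\mathcal B$ must select exactly one pair in each round. From one round to the next, the level used for a timer cannot rise. It can stay the same for an unprimed letter, and it must drop for a primed letter. This requires $n-1=2m-1$ drops, while only $2(m-1)$ are available. So $\mathcal C$ has an accepting run on $w$.

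The intervals $J_\ell=((\ell-\frac12)\eta,(\ell+\frac12)\eta)$ are disjoint subsets of $(0,\frac12)$. Choose $\ell$ such that no clock has its last reset up to time $m$ in $J_\ell+\mathbb Z$. Let $\theta$ be an increasing bijection of $\mathbb R$ that commutes with adding 1, is the identity outside $J_\ell+\mathbb Z$, and subtracts $3n\delta$ on $[\ell\eta-n\delta,\ell\eta+n\delta]$. Apply $\theta$ to all steps after time $m$. This preserves every comparison of a clock with an integer, so $\mathcal C$ accepts the resulting word $w'$.

But $\mathcal B$ accepts $w'$ too. It starts at level $m$ for both timers. In rounds $2,\dots,m$ it selects $a'$ in $m-\ell$ rounds and $b'$ in $\ell-1$ rounds, dropping one level each time. This brings $x$ to level $\ell$. In round $m+1$ it selects the shifted $a'$ at level $\ell$, without a drop. Now $m-1$ drops remain for the last $m-1$ rounds. This is a contradiction. □

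## 6. Conclusion & future work

When timeouts are observable and timer values are integers, the finite timed behavior of an automaton with timers is determined by a regular language. This holds for any number of timers, with nondeterminism and with hidden transitions. Inclusion, complete testing and synthesis with bounded resources thereby become effective, whereas none of them is for timed automata. Observability of timeouts was adopted in [1] to make learning easier. Theorems 3 and 6 show that decidability depends on it as well.

Several questions remain. The counterexample search in Corollary 1 is naive, and we do not know how large the canonical automata of realistic protocols are. We have not treated infinite words. Finally, Theorem 4 finds a deterministic machine that refines a specification. It would be useful to decide whether there is one that is equivalent to it, since this would tell when a system has a deterministic model of the kind learned in [3].
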